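\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\Mo}{\mathcal{M}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}
\title{Adaptive estimation of a density and of its gradient on the $d$-torus without spurious modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimators of a probability density function on the $d$-dimensional torus which are honest about modes: with prescribed probability, the estimate has no more modes than the density. We determine the minimax rates under this constraint, in the uniform norm, for the density and for its gradient. On the circle, honesty over all continuous densities is compatible with adaptation up to smoothness three and no further; beyond it the best rates are $n^{-3/7}$ and $n^{-2/7}$. If $d\geq2$ and honesty is required over a H\"older ball, additional smoothness improves the rate for the density by at most a logarithmic factor. The rates are exact up to constants, except for a logarithmic gap in one regime in dimension two. They are attained adaptively by removing the low peaks of a needlet estimator.
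\end{abstract}

\begin{itemize}
\item \textbf{Keywords and Phrases:} Modes, density derivatives, needlets, directional data, adaptivity, persistence, unpredictable paths.
\item \textbf{AMS Classification:} 62G07, 62G10, 62G20, 42C40.
\end{itemize}

\section{Introduction and background}

A leading reason for estimating the derivatives of a probability density function is to find its modes. Modes are read as subpopulations or cluster centres, so a mode which appears in the estimate but not in the density is a false discovery. Two requirements on an estimator arise in this way, and they have been studied separately.

The first is adaptivity. Thresholding estimators based on wavelets \citep{djkp} or needlets \citep{bkmp} are nearly minimax without knowledge of the smoothness. \citet{dt} extended this theory to partial derivatives on the torus $\Td$, with the detection of modes as their first motivation. In the uniform norm, the minimax rate for the derivatives of order $m$ over a H\"older ball of order $s$ is
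\begin{equation}\label{eq:free}
(\log n/n)^{\frac{s-m}{2s+d}}.
\end{equation}
Thresholding also suppresses noise, in the sense that the estimate is as smooth as its target with high probability \citep{don95}. This does not control the number of modes.

The second requirement is honesty: with probability $1-\alpha$, the estimate should have no more modes than the density. On the line, \citet{don88} showed that the number of modes admits lower confidence bounds, obtained by minimizing it over a confidence set. The taut string estimator of \citet{dk} pursues the same aim and converges at rate $(\log n/n)^{1/3}$ away from the extrema, and \citet{dw} certify increases and decreases at all scales. In several dimensions, modes are tested or pruned by means of deviation bounds for a density estimator \citep{cdkl,fasy,gpvw}. Pruning by a uniform error bound, over a H\"older ball of order $t$, discards every peak less prominent than $(\log n/n)^{t/(2t+d)}$, however smooth the density is.

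We ask whether one estimator can meet both requirements, and what is lost when it cannot. To our knowledge this question has not been answered in any dimension. The impossibility of adaptive confidence intervals \citep{low} does not settle it, because honesty is a one-sided statement about a single integer.

Suppose that honesty is required over a H\"older ball of order $t$ and that the density has smoothness $s>t$. We prove that the best uniform rate for the density ($m=0$) and for its gradient ($m=1$) is
\begin{equation}\label{eq:rate}
r_n=\begin{cases}
(\log n/n)^{\frac{s-m}{2s+1}} & \text{if } d=1,\ s\leq3,\\[2pt]
n^{-\frac{3-m}{7}} & \text{if } d=1,\ t\leq3<s,\\[2pt]
n^{-\frac{t}{2t+d}\left(1-\frac{m}{s\wedge3}\right)} & \text{if } d\geq2,\ t<3,\\[2pt]
(\log n/n)^{\frac{t-m}{2t+d}} & \text{if } t>3,\text{ or } t=3 \text{ and } d\geq2.
\end{cases}
\end{equation}
Only the first line agrees with \eqref{eq:free}. The estimators do not depend on $s$, and in the first two lines they are honest over all continuous densities.

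There are two obstructions. The first is the cubic $x^3/3-\ell^2x$. It is as smooth as we like, yet it has a mode of width $\ell$ and prominence of order $\ell^3$. This produces the threshold three, which echoes the limitation to nonnegative kernels in tests of monotonicity \citep{ds}. The second exists only for $d\geq2$: two well separated peaks can be joined by a thin winding ridge which the data cannot reveal. To hide the ridge we adapt the second moment argument of \citet{achz} for paths in a lattice, which rests on the unpredictable paths of \citet{bpp} and \citet{hm}.

The upper bounds need two deterministic results. It is well known that peaks of prominence at most $\delta$ can be removed at cost $\delta$ in the uniform norm \citep{vincent,blw}. For $d\geq2$, cutting them off can change the gradient of a smooth function by an amount of order $\delta^{1/2}$. Proposition \ref{prop:remove} removes them at the optimal cost $\delta^{2/3}$. Proposition \ref{prop:islands} extends the stability of prominent peaks \citep{ceh} to perturbations which are arbitrarily large on small connected sets. Combined with a path counting argument, of the kind used for detection by \citet{ag}, it lowers the pruning level from $(\log n/n)^{t/(2t+d)}$ to $n^{-t/(2t+d)}$.

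Two points are left open. When $d=2$ and $t<3$, our bounds differ by a power of $\log n$. For derivatives of order $m\geq2$ we prove that full adaptation is impossible, but we do not identify the rate.

Section \ref{sec:prelim} contains the definitions, the pilot estimator and the deterministic results. Section \ref{sec:main} presents the estimators and the main theorems. Section \ref{sec:example} treats an example, and Section \ref{sec:proofs} contains the proofs.

\section{Some preliminary results}\label{sec:prelim}

We identify functions on $\Td=\mathbb{R}^d/\mathbb{Z}^d$ with periodic functions on $\mathbb{R}^d$, and write $x=(x_1,x')$. The observations $X_1,\dots,X_n$ are independent with density $f$, and $P_f$ is their joint law. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide constants which may depend on the parameters $d,s,t,L,R,\alpha$, but not on $n$ or $f$. Throughout, $n$ is large enough.

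\subsection{H\"older classes and modes}

For $s>0$ and $i=\lceil s\rceil-1$, let
\[
[f]_s=\sup_{x\neq y}\frac{|\nabla^if(x)-\nabla^if(y)|}{|x-y|^{s-i}},
\]
and let $\Ho^s(R)$ be the set of densities with $[f]_s\leq R$. For densities, periodicity gives $\norm{f-1}_\infty+[f]_\sigma\lesssim[f]_s$ when $\sigma\leq s$.

A \emph{mode} of a continuous function $f$ is a connected component of a set $\{f\geq c\}$ on which $f$ is constant. Thus a flat summit counts once, and a flat shoulder does not count. The number of modes is $N(f)$. A mode at height $c$ has arbitrarily small neighbourhoods on whose boundary $f<c$, so $N$ is lower semicontinuous in the uniform norm. We use two elementary facts.
\begin{itemize}
\item[(M1)] Every component of $\{f>c\}$ contains a mode.
\item[(M2)] Let $[a_i,b_i]$, $1\leq i\leq2J$, be arcs of $\mathbb{T}^1$ in cyclic order with disjoint interiors. If $(-1)^i(f(b_i,x')-f(a_i,x'))>0$ for all $i$ and $x'$, then $N(f)\geq J$.
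\end{itemize}
For (M1), maximize $f$ on the component. For (M2), a rising arc and the following falling arc span a slab on which the maximum of $f$ exceeds all boundary values. These $J$ open slabs are disjoint, and each contains a mode.

Fix $t,L>0$ and $\alpha\in(0,1)$. An estimator $\widehat f$ with values in $C(\Td)$ is \emph{honest} if
\begin{equation}\label{eq:honest}
P_f\bigl(N(\widehat f)\leq N(f)\bigr)\geq1-\alpha\qquad\text{for all } f\in\Ho^t(L).
\end{equation}
For $s>t$, $R>0$ and an integer $0\leq m<s$, its risk is
\[
\mathcal{R}_{n,m}(\widehat f)=\sup_{f\in\Ho^t(L)\cap\Ho^s(R)}\Ex_f\bigl\Vert\nabla^m(\widehat f-f)\bigr\Vert_\infty,
\]
where derivatives are taken in the weak sense.

\subsection{Toroidal needlets and the pilot estimator}

Let $b$ be smooth and supported in $[1/2,2]$, with $\sum_{j\in\mathbb{Z}}b^2(2^{-j}u)=1$ for $u>0$. For $j\geq0$ and $k\in\{1,\dots,2^{j+2}\}^d$, the toroidal needlets are
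\[
\psi_{j,k}(x)=2^{-(j+2)d/2}\sum_{\nu\in\mathbb{Z}^d}b(2^{-j}|\nu|)\,e^{2\pi\mathrm{i}\langle\nu,\,x-2^{-j-2}k\rangle}.
\]
Put $\beta_{j,k}=\int f\psi_{j,k}$. The following properties are standard (see \citealp{npw}, and \citealp[Section 2]{dt}): $\norm{\psi_{j,k}}_2\leq1$, and
\begin{equation}\label{eq:needlet}
\Bigl\Vert\nabla^i\sum_kc_k\psi_{j,k}\Bigr\Vert_\infty\lesssim2^{j(i+d/2)}\max_k|c_k|,\qquad|\beta_{j,k}|\lesssim[f]_s\,2^{-j(s+d/2)}.
\end{equation}
Moreover $1+\sum_{j\leq J}\sum_k\beta_{j,k}\psi_{j,k}$ is the convolution of $f$ with a kernel bounded in $L^1$ uniformly in $J$, and it converges uniformly to $f$ if $f$ is continuous.

Let $\widehat\beta_{j,k}=n^{-1}\sum_i\psi_{j,k}(X_i)$. Among the levels with $2^{jd}\leq n/\log n$, let $\widehat J$ be the highest at which some $|\widehat\beta_{j,k}|$ exceeds $\kappa\sqrt{\log n/n}$, with $\widehat J=-1$ if there is none. Set
\[
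\widetilde f=1+\sum_{j=0}^{\widehat J}\sum_k\widehat\beta_{j,k}\psi_{j,k}.
\]
Let $\Mo$ be the set of smooth functions whose critical points are nondegenerate and have distinct values. It is dense in $C^4(\Td)$ \citep[\S2]{milnor}. Fix a sequence in $\Mo$ which is dense in $C^4(\Td)$. The \emph{pilot estimator} $g_n$ is its first member within distance $1/n$ of $\widetilde f$.

\begin{lemma}\label{lem:pilot}
Let $h_s=(\log n/n)^{1/(2s+d)}$. There is $\kappa=\kappa(d,t,L)$ such that, for all $s\geq t$ and $f\in\Ho^t(L)\cap\Ho^s(R)$, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:pilot}
\norm{\nabla^m(g_n-f)}_\infty\lesssim h_s^{s-m},\qquad[g_n]_\sigma\lesssim h_s^{(s-\sigma)\wedge0}
\end{equation}
for $m\in\{0,1\}$ with $m<s$, and for each $\sigma\in(0,4]$. For every sample, $\norm{g_n}_{C^4}\lesssim n^5$.
\end{lemma}

\subsection{Prominent peaks}

Let $g\in\Mo$ and $\delta>0$. A point $x$ is a \emph{$\delta$-peak} if it maximizes $g$ on the component of $\{g\geq g(x)-\delta\}$ containing it. The set $S_\delta(g)$ of $\delta$-peaks is finite, contains the global maximum and decreases with $\delta$. Two distinct $\delta$-peaks have different heights. Applying the definition to the lower one gives:
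\begin{itemize}
\item[(P)] If $x\in S_\delta(g)$, its component in $\{g\geq g(x)-\delta\}$ contains no other $\delta$-peak.
\end{itemize}

Let $g^\flat(x)$ be the largest $c$ such that the component of $x$ in $\{g\geq c\}$ meets $S_\delta(g)$. Thus $g^\flat$ is obtained by cutting off all the other peaks. We subtract from $g$ the least Lipschitz majorant of the part which has been cut off:
\begin{equation}\label{eq:T}
T_\delta g(x)=g(x)-\max_{y\in\mathbb{R}^d}\bigl\{g(y)-g^\flat(y)-\eta|x-y|\bigr\},\qquad\eta=5\inf_{1<\sigma\leq3}[g]_\sigma^{1/\sigma}\delta^{1-1/\sigma}.
\end{equation}
Since $g$ is periodic and not constant, $\eta>0$.

\begin{proposition}\label{prop:remove}
Every mode of $T_\delta g$ is a $\delta$-peak of $g$, so that $N(T_\delta g)\leq|S_\delta(g)|$. Furthermore,
\[
\norm{T_\delta g-g}_\infty\leq\delta,\qquad\norm{\nabla(T_\delta g-g)}_\infty\leq\eta.
\]
\end{proposition}

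The next result shows when the $\delta$-peaks of $g$ correspond to modes of another function. It requires no bound on $\norm{f-g}_\infty$.

\begin{proposition}\label{prop:islands}
Let $g\in\Mo$, let $f$ be continuous, and let $a>0$ and $0<\rho\leq1/20$. Suppose that every component of $\{|f-g|>a\}$ has diameter at most $\rho$. If $\delta\geq140\,(a+[g]_3\rho^3)$, then $N(f)\geq|S_\delta(g)|$.
\end{proposition}

\section{Honest estimation via toroidal needlets}\label{sec:main}

\subsection{The construction of the estimators}

We distinguish three cases. In the first two the estimator is
\[
\widehat f_n=T_{\widehat\delta}\,g_n,
\]
and only the choice of $\widehat\delta$ differs.

\paragraph{(A) $d=1$ and $t\leq3$.} Compute $g=g_n$ from the first half of the sample. If $|S_\delta(g)|=J\geq2$, the $\delta$-peaks and the minimum points of $g$ between consecutive $\delta$-peaks divide the circle into $2J$ arcs. For each arc, let $D>0$ be the difference between the values of $g$ at its ends, let $G$ be the maximum of $|g'|$ on it, and put $\ell=D/(3G)$. The arc has length at least $3\ell$. Let $I^+$ and $I^-$ be its subarcs of length $\ell$ at the higher and at the lower end, and let $n^\pm$ count the observations of the second half which fall in $I^\pm$.

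The level $\delta$ is \emph{confirmed} if $|S_\delta(g)|=1$, or if on every arc
\begin{equation}\label{eq:sign}
n^+-n^->\sqrt{2(n^++n^-)\log(1/\alpha)}.
\end{equation}
Among the levels $2^j/n$, $j\geq0$, let $\widehat\delta$ be the smallest which is confirmed together with all the larger ones.

\paragraph{(B) $d\geq2$ and $t<3$.} Put
\[
\delta_n=n^{-\frac{t}{2t+d}},\qquad w_n=\bigl\lceil n^{\frac1{2t+d}}\bigr\rceil^{-1},\qquad K=\lceil\log n\rceil,\qquad\rho_n=\sqrt d\,Kw_n.
\]
Partition $\Td$ into cubes $Q=x_Q+[0,w_n)^d$. Let $(p_i)$ be an orthonormal basis, in $L^2([0,1)^d)$, of the polynomials of degree less than $t$. Set $p_{Q,i}(x)=p_i((x-x_Q)/w_n)\mathbf{1}_Q(x)$ and
\[
\bar f_n=\sum_{Q,i}\Bigl(\frac{1}{nw_n^d}\sum_{l=1}^np_{Q,i}(X_l)\Bigr)p_{Q,i}.
\]
A \emph{chain} is a sequence of $K$ distinct cubes in which consecutive cubes have intersecting closures. Define the norm
\[
\norm{v}_*=\max_{\text{chains }\mathcal{C}}\ \frac1K\sum_{Q\in\mathcal{C}}\sup_Q|v|.
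\]
With $C_0$ as in Lemma \ref{lem:chain} below, set
\begin{equation}\label{eq:deltaB}
\widehat a=\Vert g_n-\bar f_n\Vert_*+C_0\delta_n,\qquad\widehat\delta=140\,\bigl(\widehat a+[g_n]_3\,\rho_n^3\bigr).
\end{equation}

\paragraph{(C) The remaining cases.} Let $C_1$ be the constant in the first bound of \eqref{eq:pilot} for $s=t$ and $R=L$. Following the principle of \citet{don88}, let $\widehat f_n$ minimize $N$ over the set
\begin{equation}\label{eq:conf}
\bigl\{v:\ \norm{\nabla^m(v-g_n)}_\infty\leq C_1h_t^{t-m},\ m=0,1\bigr\}.
\end{equation}
This set is a translate of a fixed compact subset of $C(\Td)$ and $N$ is lower semicontinuous, so a measurable minimizer exists.

\subsection{Some probabilistic results}

\begin{lemma}\label{lem:circle}
In case (A), $P_f(|S_{\widehat\delta}(g_n)|\leq N(f))\geq1-\alpha$ for every continuous density $f$. Let $b_n=h_s^s$ if $s\leq3$, and $b_n=n^{-3/7}$ if $s>3$. If $f\in\Ho^t(L)\cap\Ho^s(R)$, then $\Ex_f[\widehat\delta\mid g_n]\lesssim b_n$ on the event \eqref{eq:pilot}.
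\end{lemma}

The next lemma uses the notation of case (B), but it holds for every $t>0$. Unlike the uniform norm, $\norm{\cdot}_*$ costs no logarithm.

\begin{lemma}\label{lem:chain}
There is $C_0=C_0(d,t,L)$ such that $P_f(\Vert\bar f_n-f\Vert_*>C_0\delta_n)\leq n^{-10}$ for all $f\in\Ho^t(L)$. Moreover, if $v$ is continuous and $\norm{v}_*\leq a$, every component of $\{|v|>a\}$ has diameter at most $\rho_n$.
\end{lemma}

The last lemma hides a ridge. For a random density $f^*$, we write $\chi^2$ for the chi-square divergence of the mixture $\Ex P_{f^*}$ from $P_f$. Let $\Theta(u)=\log^2u$ if $d=2$, and $\Theta(u)=1$ if $d\geq3$.

\begin{lemma}\label{lem:ridge}
Let $d\geq2$, $0<w\leq1/100$ and $0<a\leq1/2$. Let $F\geq1/2$ be a continuous density on $\mathbb{T}^1$ and put $f(x)=F(x_1)$. Let $v\geq0$ be smooth and compactly supported in $(0,1)$, with $\Vert v^{(i)}\Vert_\infty\leq aw^{-i}$ for $0\leq i\leq\lceil t\rceil$. There is $C=C(d,t)$ such that, in each case below, some random density $f^*$ satisfies
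\[
N(f^*)\leq N(F+v),\qquad[f^*-f]_t\leq Caw^{-t},
\]
and the stated bound.
\begin{itemize}
\item[(i)] If $v$ is supported in an interval of length $10w$, then $\chi^2\leq Cw^{d-1}\exp(Cna^2w^d)$.
\item[(ii)] If $Cna^2w^d\Theta(w)\leq1$, then $\chi^2\leq Cna^2w^d\Theta(w)$.
\end{itemize}
\end{lemma}

\subsection{The main results}

In both theorems $s>t>0$, $L,R>0$, $\alpha\in(0,1)$ and $m\in\{0,1\}$ with $m<s$. The rate $r_n$ is given by \eqref{eq:rate}.

\begin{theorem}[Upper bound]\label{thm:upper}
The estimator $\widehat f_n$, which does not depend on $s$, $R$ or $m$, is honest and satisfies
\[
\mathcal{R}_{n,m}(\widehat f_n)\lesssim r_n.
\]
In case (A), the inequality in \eqref{eq:honest} holds for every continuous density.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Every honest estimator $\widehat f$ satisfies
\[
\mathcal{R}_{n,m}(\widehat f)\gtrsim r_n,
\]
except that, for $d=2$ and $t<3$, $n$ is to be replaced by $n\log^2n$ in $r_n$.
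\end{theorem}

\begin{corollary}\label{cor}
For $m\in\{0,1\}$ and $s>t\vee m$, an honest estimator attains \eqref{eq:free} if and only if $d=1$ and $s\leq3$. Otherwise every honest estimator loses a power of $n$. For each $m\geq2$ and each $d$, every honest estimator loses a power of $n$ when $s$ is large enough.
\end{corollary}

\section{An example: the trigonometric density}\label{sec:example}

The difference between the circle and the other tori appears already for the family
\[
f_a(x)=1-a\cos(4\pi x_1),\qquad0<a\leq1/2.
\]
For $d=1$ and $a=1/2$ this is, after a change of variable, a test density of \citet{dt}. It has two modes, and $a$ can be estimated at rate $n^{-1/2}$ in any dimension. On the circle, counting the observations in four arcs proves that there are two modes as soon as $a\sqrt n\to\infty$. For $d\geq3$, the same conclusion requires $a$ to be as large as the error in estimating a density of $\Ho^t(L)$ at a point.

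\begin{proposition}\label{prop:test}
Let $d\geq2$ and $t>0$. Consider testing the hypothesis $\{f\in\Ho^t(L):N(f)=1\}$ against the simple alternative $f_{a_n}\in\Ho^t(L)$.
\begin{itemize}
\item[(i)] If $a_n(n\Theta(n))^{t/(2t+d)}\to0$, every test of level $\alpha$ has power at most $\alpha+o(1)$.
\item[(ii)] If $a_n\geq Cn^{-t/(2t+d)}$ with $C=C(d,t,L)$ large, there is a test whose two error probabilities tend to zero.
\end{itemize}
\end{proposition}

Hence, for $d\geq3$, the order $\delta_n$ of the pruning level \eqref{eq:deltaB} cannot be lowered, even if the alternative is fully specified.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results on needlets and peaks}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Write $h=h_s$ and $\varepsilon=\sqrt{\log n/n}=h^{s+d/2}$. If $2^{jd}\leq n/\log n$, the variable $\psi_{j,k}(X_1)$ has variance at most $\norm{f}_\infty$ and is $O(1/\varepsilon)$. For $\kappa$ large, Bernstein's inequality and a union bound give $|\widehat\beta_{j,k}-\beta_{j,k}|\leq\kappa\varepsilon/2$ at all these levels, with probability at least $1-n^{-10}$.

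On this event, \eqref{eq:needlet} gives $2^{\widehat J}\lesssim1/h$. Every coefficient above level $\widehat J$ is $O(\varepsilon)$, either because its estimate is below the threshold or because $2^{-jd/2}<\varepsilon$. So $\widetilde f-f$ is a needlet series with coefficients $O(\varepsilon\wedge2^{-j(s+d/2)})$, and
\[
\Vert\nabla^m(\widetilde f-f)\Vert_\infty\lesssim\sum_j2^{j(m+d/2)}\bigl(\varepsilon\wedge2^{-j(s+d/2)}\bigr)\lesssim h^{s-m}.
\]

By interpolation, the first bound in \eqref{eq:needlet} also holds for $[\,\cdot\,]_\sigma$, with $\sigma$ in place of $i$. The series $\sum_{j\leq\widehat J}\sum_k(\widehat\beta_{j,k}-\beta_{j,k})\psi_{j,k}$ therefore has seminorm $O(h^{s-\sigma})$. The rest of $\widetilde f$ has seminorm $O(1)$ if $\sigma\leq s$, by the convolution property, and $O(h^{s-\sigma})$ if $\sigma>s$, by \eqref{eq:needlet}. For every sample $|\widehat\beta_{j,k}|\lesssim2^{jd/2}$, so $\Vert\widetilde f\Vert_{C^4}\lesssim n^{1+4/d}$. Passing to $g_n$ changes each bound by $O(1/n)$.
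\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:remove}]
Write $S=S_\delta(g)$, $u_0=g-g^\flat$ and $u=g-T_\delta g$. For any $x$, the highest point of its component in $\{g\geq g(x)-\delta\}$ is a $\delta$-peak. Hence $0\leq u_0\leq u\leq\delta$. Since $u$ is $\eta$-Lipschitz, both norm bounds follow. It remains to locate the modes of $T_\delta g$.

\emph{Step 1: the set $\{u_0>0\}$.} Suppose $u_0(x)>0$. Put $c=g^\flat(x)$ and let $U$ be the component of $x$ in $\{g>c\}$. We call $U$ a \emph{cap} of level $c$. By the definition of $g^\flat$, we have $g^\flat=c$ on $\overline U$. Thus $c\leq g\leq c+\delta$ on $\overline U$, and $\overline U$ contains no point of $S$. The caps are disjoint and each contains a local maximum, so there are finitely many. Outside them $u_0=0$. In particular $u_0$ is continuous.

The component of $\{g\geq c\}$ containing $U$ meets $S$, so it is larger than $\overline U$. Near a regular point of $\partial U$, the set $\{g\geq c\}$ coincides with $\overline U$. Hence $\partial U$ contains a critical point $z$, the only one of value $c$. By the Morse lemma, $\{g>c\}$ has at most two local components at $z$. It follows that the component in question is $\overline U\cup\overline{U'}$, where $U'$ is a second component of $\{g>c\}$ which can be entered by a path starting at $z$. Then $U'$ meets $S$, so $g^\flat>c$ on $U'$.

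\emph{Step 2: concavity on the caps.} We claim that, if $y\in\overline U$, $|e|=1$ and $\varphi(r)=g(y+re)$, then
\begin{equation}\label{eq:concave}
\varphi'(0)=\eta\quad\Longrightarrow\quad\varphi''<0\ \text{ on }[-\delta/\eta,0].
\end{equation}
Choose $\sigma\in(1,3]$ with $\eta\geq4[g]_\sigma^{1/\sigma}\delta^{1-1/\sigma}$. Suppose that $\varphi'(0)=\eta$ and $\varphi''(\xi)\geq0$ for some $\xi\in[-\delta/\eta,0]$. For $0\leq r\leq3\delta/\eta$ we then have
\[
\varphi'(r)\geq\eta-[g]_\sigma(4\delta/\eta)^{\sigma-1}\geq\eta/2.
\]
For $\sigma\leq2$ this is the H\"older condition on $\varphi'$. For $\sigma>2$ it follows by integrating $\varphi''(r)\geq-[g]_\sigma(r-\xi)^{\sigma-2}$. Along this segment $g$ increases, so the segment stays in $\overline U$, and $g$ gains at least $3\delta/2$. This contradicts Step 1 and proves \eqref{eq:concave}.

\emph{Step 3: $T_\delta g=g^\flat$ on $Z=\{|\nabla g|\leq\eta\}$.} Let $x\in Z$, and suppose that the maximum in \eqref{eq:T} is attained at some $y\neq x$. Then $u_0(y)\geq\eta|x-y|>0$. So $y$ lies in a cap and $r=|x-y|\leq\delta/\eta$. Since $g^\flat$ is constant near $y$, the first order condition gives $\nabla g(y)=\eta e$ with $e=(y-x)/r$. But then $\varphi'(-r)\leq|\nabla g(x)|\leq\eta=\varphi'(0)$, contrary to \eqref{eq:concave}. Hence $x$ is the only maximizer, and $u(x)=u_0(x)$.

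If $x\in Z$ lies outside the closed caps, then $u=0$ near $x$. Indeed, by compactness, the maximizers for nearby points are close to $x$, where $u_0$ vanishes.

\emph{Step 4: $Z\cap\overline U$ is connected.} The flow $\Phi$ of $\nabla g$ maps $\overline U$ into itself at positive times. At points of $\overline U$ with $|\nabla g|=\eta$, the derivative of $|\nabla g|^2$ along the flow is $2\nabla^2g(\nabla g,\nabla g)$, which is negative by \eqref{eq:concave}. So $Z\cap\overline U$ is also forward invariant. Outside $Z$, $g$ increases along the flow at speed greater than $\eta^2$. Thus every trajectory in $\overline U$ has entered $Z$ by the time $\tau=\delta/\eta^2$. The set $\Phi_\tau(\overline U)$ is a connected subset of $Z\cap\overline U$, and every point of $Z\cap\overline U$ is joined to it by its own trajectory.

\emph{Step 5: conclusion.} Let $x$ belong to a mode of $T_\delta g$. Then $x\in Z$, since otherwise $T_\delta g$ increases strictly from $x$ in the direction $\nabla g(x)$.

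Suppose $x\in\overline U$ for a cap of level $c$. By Steps 3 and 4, the mode contains $Z\cap\overline U$, and hence $z$. But $z$ is interior to $Z$, so $T_\delta g=g^\flat>c$ along a short path from $z$ into $U'$. This is impossible.

So $x$ lies outside the closed caps, and $T_\delta g=g$ near $x$. As $g\in\Mo$, $x$ is a strict local maximum of $g$, and its component in $\{g\geq g(x)\}$ is $\{x\}$. The equality $g^\flat(x)=g(x)$ now means that $x\in S$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:islands}]
We may assume $|S_\delta(g)|\geq2$. Fix a $\delta$-peak $x$ and put $H=g(x)$. Let $H-D$ be the largest $c$ for which $x$ is joined to another $\delta$-peak in $\{g\geq c\}$. By (P), $D>\delta$. Writing $A=[g]_3$, we thus have $a\leq D/140$ and $A\rho^3\leq D/140$.

Let $U_x$ be the component of $x$ in $\{g>H-D\}$. It contains no other $\delta$-peak. Its highest point is a $\delta$-peak, so $g\leq H$ on $U_x$. Components of superlevel sets are nested or disjoint, so the sets $U_x$ are pairwise disjoint. Call $y$ \emph{good} if $|f(y)-g(y)|\leq a$.

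\emph{Step 1: the component $V$ of $x$ in $\{g\geq H-D/4\}$ contains a good point $y_x$.} Otherwise $V$ has diameter at most $\rho$. Then, for each unit vector $e$, there is $r\leq2\rho$ with $g(x+re)<H-D/4$. Since $\nabla g(x)=0$, Taylor's formula gives
\[
\tfrac12r^2\partial_e^2g(x)<-D/4+Ar^3/6<-D/5.
\]
So $\partial_e^2g(x)<-D/(10\rho^2)$, and $\partial_e^2g\leq-D/(20\rho^2)$ on the ball of radius $7\rho$ about $x$. It follows that $x$ is the only critical point in this ball, and that $g\leq H-49D/40$ on its boundary. Then $x$ cannot be joined to another $\delta$-peak in $\{g\geq H-D\}$, a contradiction.

\emph{Step 2: the compact sets $W=\{g\geq H-D/3\}\cap U_x$ and $W'=\{g\geq H-D/3\}\setminus U_x$ are more than $\rho$ apart.} Suppose that $y\in W$ and $y+re\in W'$, with $|e|=1$ and $0<r\leq\rho$. Put $\varphi(\xi)=g(y+\xi e)$. The segment leaves $U_x$, so $\varphi(z)=H-D$ for some $z\in(0,r)$. The second divided difference at $0,z,r$ shows that $\varphi''\geq16D/(3r^2)$ somewhere in $(0,r)$. Since $2Ar<16D/(3r^2)$, $\varphi$ is convex on $[-r,r]$. Therefore $\varphi\geq\varphi(0)$ on $[-z,0]$, so that $y-ze\in U_x$. But
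\[
\varphi(-z)\geq2\varphi(0)-\varphi(z)\geq H+D/3,
\]
which contradicts $g\leq H$ on $U_x$.

\emph{Step 3: conclusion.} Let $K_x$ be the component of $y_x$ in $\{f>H-D/4-2a\}$. Its good points satisfy $g>H-D/4-3a$, so they lie in $W\cup W'$.

Suppose one of them lies in $W'$, and join $y_x$ to it by a path in $K_x$. Consider the first good point of the path in $W'$, and the last good point in $W$ before it. Between these two points the path stays in one component of $\{|f-g|>a\}$, so they are at most $\rho$ apart. This contradicts Step 2.

Hence all good points of $K_x$ lie in $U_x$, and $K_x$ does not contain $y_{\tilde x}$ for any other $\delta$-peak $\tilde x$. The sets $K_x$ are nested or disjoint, so they are disjoint. By (M1), each contains a mode of $f$.
\end{proof}

\subsection{Auxiliary probabilistic results}

\begin{proof}[Proof of Lemma \ref{lem:circle}]
We condition on $g=g_n$.

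\emph{Honesty.} If some level of the grid has $|S_\delta(g)|>N(f)$, let $\delta^*$ be the largest one. The event $|S_{\widehat\delta}(g)|>N(f)$ requires $\delta^*$ to be confirmed. By (M2), on at least one arc of this level $f$ is nonincreasing from the lower to the higher end. On that arc $\int_{I^+}f\leq\int_{I^-}f$. Given $n^++n^-$, the difference $n^+-n^-$ is then a sum of independent signs with nonpositive mean. By Hoeffding's inequality, \eqref{eq:sign} has probability at most $\alpha$.

\emph{The shape of an arc.} Consider an arc of level $\delta$, from a $\delta$-peak $x$ to a minimum point $z$. By (P), $D>\delta$. We claim that $g(z)\leq g\leq g(x)$ on the arc. If its maximum were attained at $y$ with $g(y)>g(x)$, then $g$ would fall below $g(x)-\delta$ between $x$ and $y$, and also at $z$. So $y$ would be a further $\delta$-peak, which is impossible.

Let $A$ be the maximum of $|g'''|$ on the arc. Since $g'$ vanishes at both ends, $|g'|$ attains $G$ at an interior point, where $g''=0$. By Taylor's formula, the arc extends at least $\sqrt{G/A}$ on each side of this point, and $|g'|\geq G/2$ within that distance. Thus $D\geq G^{3/2}A^{-1/2}$, which gives
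\begin{equation}\label{eq:Lambda}
3\ell\geq(\delta/A)^{1/3},\qquad\Lambda:=nD^2\ell\geq\tfrac13\,n\,\delta^{7/3}A^{-1/3}.
\end{equation}

\emph{The size of $\widehat\delta$.} Assume \eqref{eq:pilot}, and let $\delta=ub_n$ with $u$ larger than a suitable constant. Then $\norm{g-f}_\infty\leq\delta/12$. The values of $g$ on $I^+$ exceed those on $I^-$ by at least $D/3$, so $\int_{I^+}f-\int_{I^-}f\geq\ell D/6$. Both $f$ and $D$ are bounded. By Bernstein's inequality, $n^+-n^-\gtrsim n\ell D$ and $n^++n^-\lesssim n\ell$, except with probability $Ce^{-c\Lambda}$. These bounds imply \eqref{eq:sign} when $\Lambda$ is large. Enlarging $C$, we find that \eqref{eq:sign} fails with probability at most $Ce^{-c\Lambda}$.

If $s\leq3$, then $A\lesssim h_s^{s-3}$. By \eqref{eq:Lambda} there are $O(1/h_s)$ arcs, and each has $\Lambda\gtrsim u^{7/3}\log n$.

If $s>3$, put $\sigma=s\wedge4$ and order the arcs so that their values of $A$ satisfy $A_1\geq A_2\geq\dots$. In each of the first $i$ arcs choose a point where $|g'''|\geq A_i$. Since $[g]_\sigma\lesssim1$, $g'''$ has no zero within distance $r=cA_i^{1/(\sigma-3)}\lesssim1$ of such a point. By Rolle's theorem $g'$ has at most two zeros there, so this neighbourhood meets at most three arcs. Hence $i\lesssim1/r$, that is, $A_i\lesssim i^{-(\sigma-3)}$. By \eqref{eq:Lambda}, the $i$-th arc has $\Lambda\gtrsim u^{7/3}i^{(\sigma-3)/3}$.

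In both cases, summing over the arcs shows that the level $ub_n$ is unconfirmed with probability $O(e^{-cu})$. Summing over the larger dyadic levels gives $P_f(\widehat\delta>2ub_n\mid g)\lesssim e^{-cu}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Write $w=w_n$. On each cube, $\Ex\bar f_n$ is the projection of $f$ on the polynomials of degree less than $t$. Taylor's formula gives $\Vert\Ex\bar f_n-f\Vert_\infty\lesssim w^t\leq\delta_n$.

Let $Y_{Q,i}$ be the centred coefficient of $p_{Q,i}$ in $\bar f_n$. Then $\sup_Q|\bar f_n-\Ex\bar f_n|\lesssim\max_i|Y_{Q,i}|$. Fix a chain, and choose an index $i(Q)$ and a sign for each of its cubes. The sum $\sum_Q\pm Y_{Q,i(Q)}$ is an average of $n$ independent centred variables. Since the cubes are disjoint, these are $O(w^{-d})$ and have variance $O(Kw^{-d})$. As $nw^d\delta_n^2\approx1$, Bernstein's inequality gives
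\[
P_f\Bigl(\sum_Q\pm Y_{Q,i(Q)}>uK\delta_n\Bigr)\leq e^{-cu^2K}\qquad\text{for }0<u\leq1/\delta_n.
\]
There are at most $w^{-d}C^K$ choices of chain, indices and signs. A union bound with a large constant $u$ proves the first claim.

For the second, the cubes which meet a component of $\{|v|>a\}$ form a connected family, and $\sup_Q|v|>a$ for each of them. The family therefore contains no chain. So any two of its cubes are linked by a sequence of fewer than $K$ cubes, and the component has diameter at most $\sqrt d\,Kw$.
\end{proof}

For the lower bounds we use the standard identity
\begin{equation}\label{eq:chi}
1+\chi^2=\Ex\Bigl(1+\int\frac{(f^*-f)(f^{**}-f)}{f}\Bigr)^n,
\end{equation}
where $f^{**}$ is an independent copy of $f^*$. We also fix a smooth $\zeta:\mathbb{R}\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$.

\begin{proof}[Proof of Lemma \ref{lem:ridge}]
Let $B$ be a smooth, radial, nonincreasing function on $\mathbb{R}^{d-1}$, supported in the unit ball, with $B(0)=1$. On $\mathbb{T}^{d-1}$ put $B_w=(B(\cdot/w)-\mu)/(1-\mu)$, where $\mu=w^{d-1}\int B$. Then $\int B_w=0$, $|B_w|\leq1$ and $B_w(0)=1$. For a random curve $\gamma:[0,1]\to\mathbb{T}^{d-1}$, set
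\[
f^*(x)=F(x_1)+v(x_1)\,B_w(x'-\gamma(x_1)).
\]
This is a density. Our curves will satisfy $\Vert\gamma^{(i)}\Vert_\infty\leq C_iw^{1-i}$ for $i\geq1$. The chain rule then gives $\Vert\nabla^i(f^*-f)\Vert_\infty\lesssim aw^{-i}$ for $i\leq\lceil t\rceil$, and so $[f^*-f]_t\lesssim aw^{-t}$.

Since $v$ vanishes near $0$ and $1$, we may close up $\gamma$ continuously without changing $f^*$. On the closed curve $x_1\mapsto(x_1,\gamma(x_1))$ we have $f^*=F+v$. Every point is joined to this curve, within its slice $\{x_1\}\times\mathbb{T}^{d-1}$, by a path along which $f^*$ does not decrease. So every mode of $f^*$ meets the curve, and contains the part of the curve above some mode of $F+v$. Modes are disjoint, hence $N(f^*)\leq N(F+v)$.

The inner product of two translates of $B_w$ is $O(w^{d-1})$, and it is negative if their centres are more than $2w$ apart. Let $\tilde\gamma$ be an independent copy of $\gamma$. Since $f$ depends only on $x_1$, \eqref{eq:chi} gives
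\begin{equation}\label{eq:overlap}
1+\chi^2\leq\Ex\exp\bigl(C'na^2w^d\,\Upsilon\bigr),\qquad\Upsilon=\frac1w\int_{\operatorname{supp}v}\mathbf{1}\bigl\{|\gamma(x_1)-\tilde\gamma(x_1)|\leq2w\bigr\}\,dx_1.
\end{equation}

(i) Let $\gamma$ be constant and uniformly distributed. Then $\Upsilon\leq10$, and $\Upsilon>0$ with probability $O(w^{d-1})$. The bound follows.

(ii) Let $2^J\leq1/(10w)<2^{J+1}$. Put $a_j=1/(J+1)$ if $d=2$ and $a_j=(j+2)^{-2}$ if $d\geq3$, so that $\sum_{j=0}^Ja_j\leq1$. With independent $\xi_{j,i}$, uniform on $[-1,1]^{d-1}$, set
\[
\gamma(x_1)=w\,\Gamma(x_1/w),\qquad\Gamma(y)=\sum_{j=0}^Ja_j2^j\sum_{i\in\mathbb{Z}}\xi_{j,i}\,\zeta(2^{-j}y-i).
\]
All derivatives of $\Gamma$ of positive order are bounded by constants, as required. The coordinates of $\gamma$ are at most $1/5$ in absolute value, so the distance in \eqref{eq:overlap} is the Euclidean one.

Let $\mathcal{G}_y$ be generated by the variables $\xi_{j,i},\tilde\xi_{j,i}$ with $2^j(i-1)<y$. The event $E_y=\{|\Gamma(y)-\tilde\Gamma(y)|\leq2\}$ belongs to $\mathcal{G}_y$. For $2\leq r\leq1/w$ choose $j\leq J$ with $2\cdot2^j\leq r\leq20\cdot2^j$, and then $i$ with $|2^{-j}(y+r)-i|\leq1/2$. Since $2^j(i-1)\geq y$, the variable $\xi_{j,i}$ is not among the generators of $\mathcal{G}_y$. It enters $\Gamma(y+r)$ with coefficient $a_j2^j$. Conditioning on all the other variables gives $P(E_{y+r}\mid\mathcal{G}_y)\lesssim(a_j2^j)^{1-d}$. Therefore
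\[
\int_0^{1/w}P(E_{y+r}\mid\mathcal{G}_y)\,dr\leq2+C\sum_{j=0}^J2^j(a_j2^j)^{1-d}\leq C''\Theta(w).
\]
Ordering the variables of integration and conditioning successively, we obtain
\[
\Ex\Upsilon^k\leq k!\int_{0<y_1<\dots<y_k<1/w}P(E_{y_1}\cap\dots\cap E_{y_k})\,dy\leq k!\,\bigl(C''\Theta(w)\bigr)^k.
\]
Put $z=C'C''na^2w^d\Theta(w)$. If $z\leq1/2$, expanding the exponential in \eqref{eq:overlap} gives $\chi^2\leq z/(1-z)\leq2z$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In every case $\Vert\widehat f_n\Vert_\infty+\Vert\nabla\widehat f_n\Vert_\infty\lesssim n^5$, so events of probability $O(n^{-10})$ contribute negligibly to the risk. In cases (A) and (B), Proposition \ref{prop:remove} gives $N(\widehat f_n)\leq|S_{\widehat\delta}(g_n)|$. Taking $\sigma=s\wedge3$ in \eqref{eq:T} when $m=1$, it also gives, on the event \eqref{eq:pilot},
\begin{equation}\label{eq:final}
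\Vert\nabla^m(\widehat f_n-f)\Vert_\infty\lesssim h_s^{s-m}+\widehat\delta^{\,1-\frac{m}{s\wedge3}}.
\end{equation}

\emph{Case (A).} Honesty follows from Lemma \ref{lem:circle}. By the same lemma, \eqref{eq:final} and Jensen's inequality, the risk is $O(h_s^{s-m}+b_n^{1-m/(s\wedge3)})=O(r_n)$.

\emph{Case (B).} Let $f\in\Ho^t(L)$. By Lemma \ref{lem:chain}, with probability at least $1-n^{-10}$ we have $\norm{g_n-f}_*\leq\widehat a$. The components of $\{|f-g_n|>\widehat a\}$ then have diameter at most $\rho_n$, and Proposition \ref{prop:islands} gives $|S_{\widehat\delta}(g_n)|\leq N(f)$. This proves honesty.

Suppose also that $f\in\Ho^s(R)$ and that \eqref{eq:pilot} holds. Since $s>t$, we have $h_s^s=o(\delta_n)$ and $\rho_n=o(h_s)$. Hence $\widehat a\leq\norm{g_n-f}_\infty+2C_0\delta_n\lesssim\delta_n$. If $s\leq3$, then $[g_n]_3\rho_n^3\lesssim h_s^s$. If $s>3$, then $[g_n]_3\rho_n^3\lesssim\rho_n^3=o(\delta_n)$, because $t<3$. So $\widehat\delta\lesssim\delta_n$, and \eqref{eq:final} is $O(r_n)$.

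\emph{Case (C).} By Lemma \ref{lem:pilot}, every $f\in\Ho^t(L)$ belongs to \eqref{eq:conf} with probability at least $1-n^{-10}$. On this event $N(\widehat f_n)\leq N(f)$, and the error is at most $2C_1h_t^{t-m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $c>0$ be a small constant. The implicit constants below do not depend on it.

We need a smooth $q$, supported in $[-5,5]$, with
\begin{equation}\label{eq:q}
q'(y)\geq1-y^2\quad\text{for all }y.
\end{equation}
Take $q'=q_1-q_2$. Here $0\leq q_1\leq1$ is even, equals $1$ on $[-1,1]$ and is supported in $[-2,2]$, while $0\leq q_2\leq3$ has the same integral and is supported in $\{2\leq|y|\leq5\}$. For $d=1$ choose $q_2$ even, so that $q$ is odd. For $d\geq2$ choose it supported in $[2,5]$, so that $q\geq0$.

The first line of \eqref{eq:rate} is the classical bound and does not use honesty. Take $f=1$ and $f^*=1+ch_s^s\,q((\cdot-z)/h_s)$, with $z$ uniform on about $1/(10h_s)$ points at mutual distance at least $10h_s$. By \eqref{eq:chi}, $\chi^2\lesssim h_sn^{Cc^2}\to0$, while $\Vert\nabla^m(f^*-f)\Vert_\infty\approx ch_s^{s-m}$. Le Cam's inequality gives the claim. The other lines come from a single construction.

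\emph{Step 1: a smooth density with small modes.} Let $0<10\ell\leq\lambda\leq1/4$ and put
\[
a=c\,\ell^3\lambda^{s-3}.
\]
Let $1\leq M\leq1/(4\lambda)$ be an integer, with $M=1$ if $s\leq3$, and put $z_i=(2i-1)\lambda$. Fix smooth probability densities $\omega_+$ and $\omega_-$, supported in $(1/2,3/4)$ and $(3/4,1)$ respectively. Define $F$ on $\mathbb{T}^1$ by $\int F=1$ and
\[
F'(y)=\frac a\ell\sum_{i=1}^M\Bigl(\frac{(y-z_i)^2}{\ell^2}-1\Bigr)\zeta\Bigl(\frac{y-z_i}{\lambda}\Bigr)+c\,\omega_+(y)-(c+c')\,\omega_-(y),
\]
where $c'$ is chosen so that $\int F'=0$.

In the variable $u=(y-z_i)/\lambda$, the $i$-th term is $c\lambda^{s-1}(u^2-\ell^2/\lambda^2)\zeta(u)$. These terms do not overlap, and $0<c'\lesssim cM\lambda^s\lesssim c$. It follows by scaling that $[F]_s\lesssim c$. For small $c$, the function $f(x)=F(x_1)$ is thus a density in $\Ho^t(L)\cap\Ho^s(R)$, and $f\geq1/2$.

\emph{Step 2: an accurate estimate has $M+1$ modes.} We have $F'\geq3a/\ell$ on $z_i+[-3\ell,-2\ell]$ and $F'\leq-3a/(4\ell)$ on $z_i+[-\ell/2,\ell/2]$. Also $F$ rises by $c$ on $[1/2,3/4]$ and falls by more than $c$ on $[3/4,1]$, while $a\ell^{-m}\leq c\lambda^{s-m}\leq c$. Applying (M2) to these $2M+2$ arcs gives
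\begin{equation}\label{eq:forced}
\Vert\nabla^m(\widehat f-f)\Vert_\infty<a\ell^{-m}/4\quad\Longrightarrow\quad N(\widehat f)\geq M+1.
\end{equation}

\emph{Step 3: reduction to a testing problem.} Suppose that a random density $f^*\in\Ho^t(L)$ satisfies $N(f^*)\leq M$ and $\chi^2\leq(1-\alpha)^2$. The total variation distance between $\Ex P_{f^*}$ and $P_f$ is then at most $(1-\alpha)/2$. Honesty gives $P_f(N(\widehat f)\leq M)\geq(1-\alpha)/2$, and \eqref{eq:forced} yields
\begin{equation}\label{eq:lb}
\mathcal{R}_{n,m}(\widehat f)\geq\frac{1-\alpha}{8}\,a\ell^{-m}.
\end{equation}

To construct $f^*$, put $v_i(y)=a\,q((y-z_i)/\ell)$. On the support of $v_i$, the $i$-th cut-off in $F'$ equals $1$. By \eqref{eq:q}, $F+v_i$ is nondecreasing on $[z_i-\lambda,z_i+\lambda]$. It has lost one of the $M+1$ descents of $F$, so $N(F+v_i)\leq M$.

\emph{Step 4: the case $d=1$.} Let $f^*=F+v_I$, with $I$ uniform on $\{1,\dots,M\}$. The $v_i$ have mean zero and disjoint supports. So $[f^*-f]_t\lesssim a\ell^{-t}$, and \eqref{eq:chi} gives
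\[
\chi^2\leq M^{-1}\bigl(e^{Cna^2\ell}-1\bigr).
\]

If $t\leq3<s$, take $\ell=n^{-1/7}$, $\lambda=1/4$ and $M=1$. Then $a\approx c\ell^3$ and $\chi^2\leq e^{Cc^2}-1$. For small $c$, \eqref{eq:lb} applies and gives the rate $n^{-(3-m)/7}$.

If $t>3$, take
\begin{equation}\label{eq:choice}
\ell=h_t,\qquad\lambda=\tfrac14\,\ell^{\frac{t-3}{s-3}},\qquad\text{so that }a\approx c\,\ell^t,
\end{equation}
and $M=\lfloor1/(4\lambda)\rfloor$. Since $M$ grows like a power of $n$, we have $\chi^2\leq n^{Cc^2}/M\to0$ for small $c$. Then \eqref{eq:lb} gives the rate $h_t^{t-m}$.

\emph{Step 5: the case $d\geq2$.} Take $M=1$. For any $w\leq\ell$, Lemma \ref{lem:ridge} applies to $v=v_1$, with a constant multiple of $a$ in place of $a$.

If $t\geq3$, use \eqref{eq:choice} and $w=\ell$. Part (i) of the lemma gives $[f^*-f]_t\lesssim c$ and $\chi^2\lesssim w^{d-1}n^{Cc^2}\to0$. Again \eqref{eq:lb} gives $h_t^{t-m}$.

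If $t<3$, take
\[
w=(n\Theta(n))^{-\frac1{2t+d}},\qquad\ell=w^{\frac{t}{s\wedge3}}\geq w,
\]
with $\lambda=1/4$ if $s\geq3$ and $\lambda=10\ell$ if $s<3$. In both cases $a\approx c\,\ell^{s\wedge3}=cw^t$. Part (ii) of the lemma gives $[f^*-f]_t\lesssim c$ and $\chi^2\lesssim c^2$. For small $c$, \eqref{eq:lb} holds with
\[
a\ell^{-m}\approx c\,(n\Theta(n))^{-\frac{t}{2t+d}\left(1-\frac{m}{s\wedge3}\right)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $m\leq1$, compare the exponents in \eqref{eq:free} and \eqref{eq:rate}. For $m\geq2$, periodicity gives $\norm{\nabla v}_\infty\lesssim\norm{\nabla^mv}_\infty$, so the lower bound for the gradient applies. For $s>t\vee3$ its exponent is less than $1/2$ and does not depend on $s$. The exponent in \eqref{eq:free} tends to $1/2$ as $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
(i) Let $\theta$ be smooth and compactly supported in $(0,1)$, equal to $1$ on $[1/4,3/4]$ and monotone on each side of this interval. Put $F(y)=1-a_n\cos4\pi y$ and $v(y)=a_n\theta(y)(1+\cos4\pi y)$. Then
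\[
F(y)+v(y)=1+a_n-a_n(1-\theta(y))(1+\cos4\pi y)
\]
has exactly one mode. Apply Lemma \ref{lem:ridge}(ii) with $w=(n\Theta(n))^{-1/(2t+d)}$. Since $a_n=o(w^t)$, we obtain a unimodal random density $f^*\in\Ho^t(L)$ with $\chi^2\to0$, which proves the claim.

(ii) Reject when $\Vert\bar f_n-f_{a_n}\Vert_*\leq C_0\delta_n$. By Lemma \ref{lem:chain} the power tends to one. Now let $f\in\Ho^t(L)$. Outside an event of probability $n^{-10}$, rejection implies $\norm{f-f_{a_n}}_*\leq2C_0\delta_n$. Any $g\in\Mo$ close enough to $f_{a_n}$ in $C^4$ then satisfies $\norm{f-g}_*\leq3C_0\delta_n$, $[g]_3\lesssim a_n$ and $|S_{a_n}(g)|\geq2$. For $C$ large and $n$ large we have $a_n\geq140(3C_0\delta_n+[g]_3\rho_n^3)$. Lemma \ref{lem:chain} and Proposition \ref{prop:islands} give $N(f)\geq2$. So the test has level at most $n^{-10}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro et al.(2008)]{achz}
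Arias-Castro, E., Cand\`es, E.~J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.}, 36:1726--1757.

\bibitem[Arias-Castro and Grimmett(2013)]{ag}
Arias-Castro, E. and Grimmett, G.~R. (2013). Cluster detection in networks using percolation. \emph{Bernoulli}, 19:676--719.

\bibitem[Baldi et al.(2009)]{bkmp}
Baldi, P., Kerkyacharian, G., Marinucci, D., and Picard, D. (2009). Adaptive density estimation for directional data using needlets. \emph{Ann. Statist.}, 37:3362--3395.

\bibitem[Bauer et al.(2012)]{blw}
Bauer, U., Lange, C., and Wardetzky, M. (2012). Optimal topological simplification of discrete functions on surfaces. \emph{Discrete Comput. Geom.}, 47:347--377.

\bibitem[Benjamini et al.(1998)]{bpp}
Benjamini, I., Pemantle, R., and Peres, Y. (1998). Unpredictable paths and percolation. \emph{Ann. Probab.}, 26:1198--1211.

\bibitem[Chaudhuri et al.(2014)]{cdkl}
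Chaudhuri, K., Dasgupta, S., Kpotufe, S., and von Luxburg, U. (2014). Consistent procedures for cluster tree estimation and pruning. \emph{IEEE Trans. Inform. Theory}, 60:7900--7912.

\bibitem[Cohen-Steiner et al.(2007)]{ceh}
Cohen-Steiner, D., Edelsbrunner, H., and Harer, J. (2007). Stability of persistence diagrams. \emph{Discrete Comput. Geom.}, 37:103--120.

\bibitem[Davies and Kovac(2004)]{dk}
Davies, P.~L. and Kovac, A. (2004). Densities, spectral densities and modality. \emph{Ann. Statist.}, 32:1093--1136.

\bibitem[Donoho(1988)]{don88}
Donoho, D.~L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.}, 16:1390--1420.

\bibitem[Donoho(1995)]{don95}
Donoho, D.~L. (1995). De-noising by soft-thresholding. \emph{IEEE Trans. Inform. Theory}, 41:613--627.

\bibitem[Donoho et al.(1996)]{djkp}
Donoho, D.~L., Johnstone, I.~M., Kerkyacharian, G., and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.}, 24:508--539.

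\bibitem[D\"umbgen and Spokoiny(2001)]{ds}
D\"umbgen, L. and Spokoiny, V.~G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.}, 29:124--152.

\bibitem[D\"umbgen and Walther(2008)]{dw}
D\"umbgen, L. and Walther, G. (2008). Multiscale inference about a density. \emph{Ann. Statist.}, 36:1758--1785.

\bibitem[Durastanti and Turchi(2021)]{dt}
Durastanti, C. and Turchi, N. (2021). Nonparametric needlet estimation for partial derivatives of a probability density function on the $d$-torus. arXiv:2104.02427.

\bibitem[Fasy et al.(2014)]{fasy}
Fasy, B.~T., Lecci, F., Rinaldo, A., Wasserman, L., Balakrishnan, S., and Singh, A. (2014). Confidence sets for persistence diagrams. \emph{Ann. Statist.}, 42:2301--2339.

\bibitem[Genovese et al.(2016)]{gpvw}
Genovese, C., Perone-Pacifico, M., Verdinelli, I., and Wasserman, L. (2016). Non-parametric inference for density modes. \emph{J. R. Stat. Soc. B}, 78:99--126.

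\bibitem[H\"aggstr\"om and Mossel(1998)]{hm}
H\"aggstr\"om, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. \emph{Ann. Probab.}, 26:1212--1231.

\bibitem[Low(1997)]{low}
Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.}, 25:2547--2554.

\bibitem[Milnor(1965)]{milnor}
Milnor, J. (1965). \emph{Lectures on the $h$-Cobordism Theorem}. Princeton University Press.

\bibitem[Narcowich et al.(2006)]{npw}
Narcowich, F.~J., Petrushev, P., and Ward, J.~D. (2006). Decomposition of Besov and Triebel--Lizorkin spaces on the sphere. \emph{J. Funct. Anal.}, 238:530--564.

\bibitem[Vincent(1993)]{vincent}
Vincent, L. (1993). Morphological grayscale reconstruction in image analysis: applications and efficient algorithms. \emph{IEEE Trans. Image Process.}, 2:176--201.

\end{thebibliography}
\end{document}
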